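# Polynomial Learnability of Identifiable Mixed Multinomial Logit Models: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed multinomial logit (MMNL) model describes a population of $K$ types, each choosing among $m$ alternatives by its own logit rule. The main learnability theorem of Hu [2022, Theorem 2.3] says that, for fixed $K$ and $m$, an identifiable model can be learned to precision $\epsilon$ and confidence $1-\delta$ with polynomially many samples and operations. Its proof rests on quantifier elimination over the reals.

Chapter 2 proves this theorem without real algebraic geometry and without moments. The main step is to maximize one polynomial over a cube and read the first-order conditions as an eigenvalue equation. Beyond calculus and linear algebra, only Hoeffding's inequality is used. The exponent is explicit, and the bound is uniform over every compact identifiable semialgebraic family on which the choice probabilities are defined. Without compactness, the constant depends on the true parameter, as in general it must.

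Chapter 3 considers the thesis's separate guarantee for a Frank-Wolfe algorithm on panel data [Hu, 2022, Theorem 3.1]. That statement fails as written. We give a short proof of its conclusion when the component choice vectors are affinely independent and subsamples are formed by a threshold rule.

# Chapter 1. Introduction

A multinomial logit (MNL) model gives each alternative a weight and selects from an offered set in proportion to these weights. Mixing several such models accounts for differences in taste, but the observed frequencies then become nonlinear functions of the parameters. Identifiability says that exact frequencies determine the parameters. Polynomial learnability requires more: an error $\eta$ in the frequencies should cause a parameter error bounded by a fixed power of $\eta$. Passing from the first property to the second is the whole difficulty, and it is the step we simplify.

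## 1.1 MMNL Formulation

Let $\Omega=\Delta_{m-1}^K\times\Delta_{K-1}\subset\mathbb R^{K(m+1)}$ be a product of probability simplices. A point $\theta\in\Omega$ lists the components $\theta^{(k)}=(\theta_{k1},\dots,\theta_{km})$ and their mixture weights $w_k$. When a *slate* $\mathcal S\subseteq[m]$ is offered, alternative $j\in\mathcal S$ is chosen with probability

$$
p_\theta^{\mathcal S}(j)=\sum_{k=1}^K w_k\frac{\theta_{kj}}{\sum_{i\in\mathcal S}\theta_{ki}}
=\frac{A_{\mathcal Sj}(\theta)}{B_{\mathcal S}(\theta)},
\qquad
B_{\mathcal S}(\theta)=\prod_{k=1}^K\sum_{i\in\mathcal S}\theta_{ki}. \tag{1.1}
$$

Here $A_{\mathcal Sj}$ is a polynomial of degree $K+1$, and $0\le B_{\mathcal S}\le1$ on $\Omega$. The probability is defined when $B_{\mathcal S}(\theta)>0$.

## 1.2 Literature Review

Chierichetti et al. [2018] and Tang [2020] studied the learning of two-component mixtures. Hu [2022] treated general $K$ by adapting Belkin and Sinha [2015]. That proof converts choice probabilities to moments, clears denominators, obtains a power bound from the Tarski-Seidenberg theorem, and searches a grid. We keep the clearing of denominators and the grid search.

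The shortest earlier route we know is to quote the Łojasiewicz inequality [Hörmander, 1958; Łojasiewicz, 1959; Bochnak et al., 1998, Corollary 2.6.7]. That inequality is precisely the difficult step, so its proof has to be counted. Table 1.1 compares the ways of obtaining it. The isolated-zero versions do not directly give a bound that is uniform in $\theta$, because the relevant polynomial vanishes along the whole diagonal $\theta=\theta'$.

**Table 1.1: Proofs of the power bound**

| Source | Main tools | Zero set |
|---|---|---|
| Belkin and Sinha [2015]; Hu [2022] | Quantifier elimination, root bounds | General |
| Bochnak et al. [1998] | Quantifier elimination, growth of semialgebraic functions | General |
| Basu and Mohammad-Nezhad [2024] | Effective block elimination | General |
| Gwoździewicz [1999] | Polar curves | Isolated |
| Kollár [1999] | Bertini's theorem, counts of complex critical points | Isolated |
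| Lemma 2.1 below | One maximization, one determinant | General, interior to a cube |

The inequality in Lemma 2.1 is thus classical, and several of these works also give explicit exponents. The algebraic device in our proof is known as well. Hanzon and Jibetean [2003] add high powers of the variables to turn polynomial minimization into an eigenvalue problem. Closest to our argument, Jeronimo and Perrucci [2010] use the same perturbation as we do, and an extreme coefficient of a characteristic polynomial, to bound the minimum of a positive integer polynomial. Our contribution is to apply this device to a penalized objective $g-tf$ and extract a rate as $t\to\infty$. We have not seen this derivation of the inequality elsewhere.

A second line of work uses the Frank-Wolfe method [Jaggi, 2013; Jagabathula et al., 2020]. The Stochastic Subregion Frank-Wolfe (SSRFW) algorithm of Hu [2022] is also studied by Hu et al. [2022, 2025]. Our comments on it concern only the statement in the thesis.

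## 1.3 Overview

Chapter 2 proves polynomial learnability. The whole argument consists of Lemma 2.1, the slack variables of Section 2.2.2, and the proof of Theorem 2.1. Chapter 3 treats SSRFW and can be read independently. Chapter 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and real arithmetic has unit cost. We use the inequality of Hoeffding [1963]: the mean of $n$ independent Bernoulli($p$) variables differs from $p$ by more than $\eta$ with probability at most $2e^{-2n\eta^2}$.

# Chapter 2. Polynomial Learnability of MMNL

Section 2.1 states the hypotheses, Section 2.2 develops the two tools, and Section 2.3 presents the algorithm and the main result.

## 2.1 Problem Formulation

Fix $K$, $m$, and a list $\mathbb S$ of slates from which the learner may draw independent choices. The list may contain all slates or only some, such as those of size at most $m_0$. Let $p_\theta\in[0,1]^J$ collect the probabilities (1.1) for $\mathcal S\in\mathbb S$, where $J=\sum_{\mathcal S\in\mathbb S}|\mathcal S|$.

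**Definition 2.1.** A *family* is a nonempty semialgebraic set $\Theta\subseteq\Omega$ on which $B_{\mathcal S}>0$ for all $\mathcal S\in\mathbb S$. Semialgebraic means that $\Theta$ is a finite union of sets, each given by finitely many polynomial conditions $h\ge0$ or $h>0$. The family is *closed* if it is given using only conditions $h\ge0$.

Examples of closed families are $\{\theta\in\Omega:\theta_{kj}\ge\gamma\ \forall k,j\}$ for $0<\gamma\le1/m$, and any single point of a family. Every compact semialgebraic set can be described by weak inequalities in this way [Bochnak et al., 1998, Theorem 2.7.2]. Our proofs start from the given description and do not use this fact.

### 2.1.1 Identifiability

Let $G$ be a group of permutations of the $K$ labels, acting on components and weights together. Set

$$\rho(\theta,\theta')=\min_{\pi\in G}\|\theta-\pi\theta'\|.$$

The trivial group gives the error $\|\theta-\theta'\|$ used by Hu [2022]. The full group gives the error up to relabeling.

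**Definition 2.2.** A point $\theta\in\Theta$ is *identifiable in* $\Theta$ if every $\theta'\in\Theta$ with $p_{\theta'}=p_\theta$ satisfies $\rho(\theta,\theta')=0$.

Read literally, the source theorem assumes identifiability on all of $\Omega$ with $G$ trivial. For $K=1$, this is the case $\Theta=\Omega$, $\mathbb S=\{[m]\}$ of Theorem 2.1 below. For $K\ge2$, the literal assumption never holds, since labels can be exchanged. To give the theorem content, one can restrict the family, allow relabeling, or assume identifiability only at the true parameter. Our statements cover all three readings.

## 2.2 Mathematical Tools

### 2.2.1 A Power Bound

**Lemma 2.1.** *Let $f,g$ be real polynomials of degree at most $D$, where $D\ge1$, that are nonnegative on a closed cube $X\subset\mathbb R^\nu$. Suppose that $Z=\{x\in X:f(x)=0\}$ is nonempty and lies in the interior of $X$, and that $g=0$ on $Z$. Put $L=D^\nu$. Then $g^{L+1}\le Cf$ on $X$ for some constant $C$.*

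*Proof.* Let $\psi(x)=\sum_i x_i^{D+1}/(D+1)$ and $c=2\max_X|\psi|$. For each $t>0$, choose any maximizer $x(t)$ of

$$g-tf+\psi/t$$

on $X$, and put $u(t)=g(x(t))$. Maximality gives

$$
g(x)-tf(x)\le u(t)-tf(x(t))+c/t\qquad\text{for all }x\in X. \tag{2.1}
$$

Taking $x\in Z$ shows that $tf(x(t))$ stays bounded as $t\to\infty$. Hence every limit point of $x(t)$ lies in $Z$. By compactness, $u(t)\to0$, and $x(t)$ is an interior point for all large $t$. For these $t$ the gradient vanishes, so $x=x(t)$ satisfies

$$
x_i^D=t^2\,\partial_if(x)-t\,\partial_ig(x),\qquad i=1,\dots,\nu. \tag{2.2}
$$

Let $v(x)$ be the vector of the $L$ monomials in which every exponent is less than $D$. Replacing a factor $x_i^D$ of a monomial by the right side of (2.2) lowers its total degree in $x$. Repeated replacement therefore turns any polynomial into a combination of the entries of $v$, with coefficients that are polynomials in $t$. Doing this to each entry of $gv$ gives an $L\times L$ matrix $W(t)$ of polynomials such that, for all large $t$,

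$$u(t)\,v(x(t))=W(t)\,v(x(t)).$$

One entry of $v$ equals $1$, so $u(t)$ is an eigenvalue of $W(t)$.

The characteristic polynomial is monic of degree $L$ in $u$, so we can write

$$\det(uI-W(t))=\sum_{j=0}^s t^jP_j(u),\qquad P_s\not\equiv0,\quad\deg P_s\le L.$$

Substituting $u=u(t)$ and dividing by $t^s$ gives $P_s(u(t))=O(1/t)$. Near $0$, the lowest nonzero term of $P_s$ dominates, so $|u|^L=O(|P_s(u)|)$. Thus $u(t)=O(t^{-1/L})$, and (2.1) yields

$$g(x)\le tf(x)+C_1t^{-1/L}\qquad\text{for all }x\in X$$

and all large $t$. Since $g$ is bounded, increasing $C_1$ makes this true for all $t>0$. If $f(x)>0$, take $t=f(x)^{-L/(L+1)}$ to obtain $g(x)\le(1+C_1)f(x)^{1/(L+1)}$. If $f(x)=0$, then $g(x)=0$ by hypothesis. □

### 2.2.2 Slack Variables

Suppose a closed family is given as $\Theta=\{h_1\ge0,\dots,h_r\ge0\}$, with the constraints defining $\Omega$ included in the list. Rescale so that $h_l\le1$ on $\Omega$. For $x=(\theta,z)\in\mathbb R^d$, where $d=K(m+1)+r$, define

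$$H(x)=\sum_{l=1}^r\bigl(h_l(\theta)-z_l^2\bigr)^2.$$

For a finite union, pad the lists to a common length $r$ with the condition $0\ge0$, and multiply the resulting polynomials. In either case,

$$
H\ge0,\qquad \{H=0\}\subseteq[-1,1]^d,\qquad
\theta\in\Theta\iff H(\theta,z)=0\text{ for some }z. \tag{2.3}
$$

## 2.3 Polynomial Learnability

### 2.3.1 The Grid Search Algorithm

For $x'=(\theta',z')\in\mathbb R^d$ and $y\in[0,1]^J$, define the residual

$$
R(x',y)=H(x')+\sum_{\mathcal S,j}\bigl(A_{\mathcal Sj}(\theta')-y_{\mathcal Sj}B_{\mathcal S}(\theta')\bigr)^2.
$$

Since $R$ is a polynomial, no estimates on derivatives of rational functions are needed. The term $H$ means that the grid need not meet $\Theta$.

> **Algorithm 1: Grid Search**
>
> **Input:** a closed family $\Theta$, an integer $N\ge1$, and $0<\delta<1$.
>
> 1. Draw $\lceil\frac12N^2\log(2J/\delta)\rceil$ choices from each slate. Let $\hat p$ be the vector of empirical frequencies.
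> 2. Find a minimizer $\hat x=(\hat\theta,\hat z)$ of $R(\cdot,\hat p)$ over $[-1,1]^d\cap\frac1N\mathbb Z^d$.
>
> **Output:** $\hat\theta$.

If an output in $\Omega$ is wanted, project $\hat\theta$ onto this convex, $G$-invariant set. Doing so cannot increase the error.

### 2.3.2 Main Result

**Theorem 2.1 (Main result).** *Let $\Theta_0\subseteq\Theta$ be closed families such that every point of $\Theta_0$ is identifiable in $\Theta$. There are positive constants $C$ and $a$ with the following property. For every true parameter $\theta\in\Theta_0$, all $\epsilon,\delta\in(0,1)$, and every $N\ge C\epsilon^{-a}$, Algorithm 1 achieves $\rho(\theta,\hat\theta)\le\epsilon$ with probability at least $1-\delta$.*

*With $N=\lceil C\epsilon^{-a}\rceil$, it uses $O(\epsilon^{-2a}\log(2/\delta))$ samples and, once they are tallied, $O(\epsilon^{-ad})$ operations.*

The case $\Theta_0=\Theta$ with $G$ trivial is the theorem of Hu [2022]. The case $\Theta_0=\{\theta\}$ assumes identifiability at the true parameter alone.

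*Proof.* Let $H_0$ and $H$ satisfy (2.3) for $\Theta_0$ and $\Theta$, in $d_0$ and $d$ variables respectively. For $x=(\theta,z)$ and $x'=(\theta',z')$, put

$$
\begin{aligned}
f(x,x')&=H_0(x)+H(x')+\sum_{\mathcal S,j}\bigl(A_{\mathcal Sj}(\theta')B_{\mathcal S}(\theta)-A_{\mathcal Sj}(\theta)B_{\mathcal S}(\theta')\bigr)^2,\\
g(x,x')&=\prod_{\pi\in G}\|\theta-\pi\theta'\|^2\ \ge\ \rho(\theta,\theta')^{2|G|}.
\end{aligned}
$$

The polynomial $f$ has zeros, obtained by taking $\theta=\theta'\in\Theta_0$, and all its zeros lie in $[-1,1]^{d_0+d}$. At any zero we have $\theta\in\Theta_0$, $\theta'\in\Theta$ and $p_\theta=p_{\theta'}$, so $g=0$ by identifiability. Lemma 2.1 on the cube $[-2,2]^{d_0+d}$ gives

$$
\rho(\theta,\theta')^a\le C_0f(x,x'),\qquad a=2|G|\,(D^{d_0+d}+1), \tag{2.4}
$$

where $D=\max\{4K+2,\ 2|G|,\ \deg H_0,\ \deg H\}$.

Now let $\theta\in\Theta_0$ be the true parameter, and choose $x=(\theta,z)$ with $H_0(x)=0$. Since $A_{\mathcal Sj}(\theta)=p^{\mathcal S}_\theta(j)B_{\mathcal S}(\theta)$ and $0<B_{\mathcal S}(\theta)\le1$,

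$$
f(x,x')\le R(x',p_\theta)\qquad\text{for every }x'. \tag{2.5}
$$

By Hoeffding's inequality and a union bound, $\|\hat p-p_\theta\|_\infty\le1/N$ with probability at least $1-\delta$. Assume this event. Let $\Lambda$ be a Lipschitz constant of $R$ on $[-1,1]^d\times[0,1]^J$ for the maximum norm. By (2.3), $R(\cdot,p_\theta)$ has a zero in $[-1,1]^d$, and some grid point $x^\circ$ is within $1/N$ of it in that norm. Therefore

$$
R(\hat x,p_\theta)\le R(\hat x,\hat p)+\frac\Lambda N\le R(x^\circ,\hat p)+\frac\Lambda N\le\frac{2\Lambda}N. \tag{2.6}
$$

Combining (2.4)–(2.6) gives $\rho(\theta,\hat\theta)^a\le2C_0\Lambda/N$, so $C=2C_0\Lambda$ suffices. The sample count is that of Step 1. Step 2 evaluates a polynomial of fixed size at $(2N+1)^d$ points. □

### 2.3.3 Families That Are Not Closed

Compactness cannot be dropped from a uniform bound. Take $K=m=2$ and the family

$$\theta^{(1)}\in\{(\tfrac14,\tfrac34),(\tfrac34,\tfrac14)\},\qquad\theta^{(2)}=(\tfrac12,\tfrac12),\qquad0<w_1<1.$$

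The probability $p_\theta^{\{1,2\}}(1)=\frac12\mp\frac{w_1}4$ identifies every point. As $w_1\to0$, the distributions on the two branches merge while their parameters stay apart. Hence, for small $\epsilon$ and $\delta$, no single sample size works for the whole family.

A pointwise bound still holds. It applies in particular to the family of all models with positive $\theta_{kj}$, with no lower bound on these entries supplied to the search.

**Corollary 2.1.** *For every family $\Theta$ there are an exponent $a$ and an algorithm with input $(N,\delta)$, using $\operatorname{poly}(N,\log(2/\delta))$ samples and operations, with the following property. For each $\theta$ identifiable in $\Theta$ there is a constant $C_\theta$ such that, for $\epsilon,\delta\in(0,1)$ and $N\ge C_\theta\epsilon^{-a}$, the output satisfies $\rho(\theta,\hat\theta)\le\epsilon$ with probability at least $1-\delta$.*

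*Proof.* Replace each strict condition $h>0$ by $h\ge1/i$. This gives sets $\Theta_1\subseteq\Theta_2\subseteq\cdots$ with union $\Theta$, each of which is empty or a closed family. Let $R_i$ be their residuals. Draw the samples once, run Step 2 for $i=1,\dots,N$, and return the first output with $R_i(\hat x,\hat p)\le N^{-1/2}$. If there is none, return anything.

Let $i_*$ be the first index for which $\Theta_{i_*}$ contains a point $\theta'$ with $p_{\theta'}=p_\theta$. This point is a relabeling of $\theta$ under $G$, and so is identifiable too. For $i<i_*$, the function $R_i(\cdot,p_\theta)$ has no zero and hence has a positive minimum on $[-1,1]^d$.

Assume $\|\hat p-p_\theta\|_\infty\le1/N$. Once $N$ exceeds a constant depending on $\theta$, all rounds $i<i_*$ are rejected, while round $i_*$ has residual $O(1/N)$ and is accepted. On the same event, the proof of Theorem 2.1 applies to $\{\theta'\}\subseteq\Theta_{i_*}$. The degrees and numbers of variables in (2.4) are bounded independently of $\theta'$ and $i_*$, so one exponent $a$ serves for all $\theta$. □

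# Chapter 3. Learning MMNL from Panel Data

This chapter concerns Theorem 3.1 of Hu [2022]. That theorem cannot be proved as stated. We exhibit two obstructions and prove its conclusion once they are removed. As in the thesis, the notation changes for this setting.

## 3.1 Problem Formulation

A fixed population has $N$ decision makers of $K\ge2$ types. A fraction $\alpha_k\ge\alpha_{\min}>0$ has type $k$, and each of these makes $T$ independent choices from $q_k\in\Delta_{M-1}$. The cumulative distribution functions (CDFs) of different types are at least $\xi>0$ apart in the maximum norm.

Let $\bar Y_i$ be the empirical choice vector of person $i$, and let $y$ be the population average of these vectors. Let $s(i,j)$ be the maximum distance between the empirical CDFs of $i$ and $j$. Put $\mathbf g=\sum_k\alpha_kq_k$.

## 3.2 The SSRFW Algorithm

The algorithm has two stages.

1. **Construction of $\mathcal Q$.** Draw $L$ independent uniform seeds. For each seed $i$, collect $n$ distinct people by proposing people $j$ at random and accepting them with probability $\varphi(s(i,j))$. Put the average of their empirical vectors in $\mathcal Q$.
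2. **Fully corrective Frank-Wolfe.** Select a random member of $\mathcal Q$ as the initial $\hat{\mathbf g}$. While $\|\hat{\mathbf g}-y\|>\tau$, select a minimizer of $\langle\hat{\mathbf g}-y,\cdot\rangle$ over $\mathcal Q$, and replace $\hat{\mathbf g}$ by the projection of $y$ onto the convex hull of all selected points.

The output is the representation $\hat{\mathbf g}=\sum_{k'=1}^{K'}\hat\alpha_{k'}\hat q_{k'}$ by the selected points. The thesis claims that, when $M\ge K$, it has $K'\ge K$ and recovers the components and weights. Two obstructions arise even with exact frequencies.

- **Distinct components can be affinely dependent.** Take equal weights, $q_1=(\frac12,\frac13,\frac16)$, $q_3=(\frac16,\frac13,\frac12)$ and $q_2=(q_1+q_3)/2$. With $\mathcal Q=\{q_1,q_2,q_3\}$ and $y=q_2$, the algorithm stops immediately if it starts at $q_2$. From either endpoint, it stops at the latest after selecting the other endpoint. Thus $K'\le2$. For any fixed $\tau>0$, this persists under small enough errors in the inputs. The source proof infers linear independence from pairwise separation, which this example refutes.
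- **The rule $\varphi(s)=1-s$ analyzed in the thesis mixes types.** Take equal weights, $q_1=(\frac34,\frac14)$, $q_2=(\frac14,\frac34)$ and $n=2$. A person of the other type is accepted with probability $\frac12$. With probability bounded away from zero, the initial candidate therefore averages one person of each type. It then equals $y$, and the algorithm stops with $K'=1$.

## 3.3 Theory of the SSRFW Algorithm

**Theorem 3.1.** *Assume that $q_1,\dots,q_K$ are affinely independent, so that*

$$\sigma=\min\Bigl\{\bigl\|\textstyle\sum_kb_kq_k\bigr\|:\ \sum_kb_k=0,\ \|b\|_\infty=1\Bigr\}>0.$$

*Given $\epsilon,\delta\in(0,1)$, let $\eta=\min\{\epsilon,\ \sigma\epsilon/5,\ \sigma\alpha_{\min}/10,\ \xi/(5\sqrt M)\}$. Run SSRFW with $\varphi(s)=\mathbb 1\{s\le\xi/2\}$, $1\le n\le N\alpha_{\min}$, $\tau=3\eta$, and*

$$T\ge\frac M{2\eta^2}\log\frac{4NM}\delta,\qquad L\ge\frac1{\alpha_{\min}}\log\frac{2K}\delta.$$

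*With probability at least $1-\delta$, the second stage stops within $L$ iterations, and there is a surjection $\pi:[K']\to[K]$ such that*

$$\|\hat q_{k'}-q_{\pi(k')}\|\le\epsilon\quad\forall k',\qquad\Bigl|\sum_{k':\pi(k')=k}\hat\alpha_{k'}-\alpha_k\Bigr|\le\epsilon\quad\forall k.$$

*For a fixed model and population, $T=O(\epsilon^{-2}\log(2/\delta))$ suffices.*

*Proof.* By Hoeffding's inequality, except with probability $\delta/2$, every coordinate of every $\bar Y_i$ is within $\eta/\sqrt M$ of its mean. Except with probability $Ke^{-L\alpha_{\min}}\le\delta/2$, every type supplies a seed. Assume both events.

Each empirical CDF then has error at most $\sqrt M\eta\le\xi/5$, so the threshold accepts exactly the people of the seed's type. There are at least $n$ of them, so every subsample is filled almost surely. By averaging, each candidate is within $\eta$ of the vector $q_k$ of its seed, and $\|y-\mathbf g\|\le\eta$. Let $\pi$ assign to each selected candidate the type of its seed. This proves the bound on the components.

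Combining one candidate of each type with weights $\alpha_k$ shows that $\operatorname{dist}(y,\operatorname{Conv}\mathcal Q)\le2\eta$. At each iteration, the projection property gives $\langle\hat{\mathbf g}-y,q-\hat{\mathbf g}\rangle\ge0$ for every selected $q$. If the next minimizer were already selected, this inequality would hold on all of $\mathcal Q$. Then $\hat{\mathbf g}$ would be the projection of $y$ onto $\operatorname{Conv}\mathcal Q$, and the algorithm would already have stopped. So every iteration selects a new candidate, and there are at most $L$ iterations.

At termination, $\|\hat{\mathbf g}-\mathbf g\|\le4\eta$. Put $a_k=\sum_{k':\pi(k')=k}\hat\alpha_{k'}$. Replacing each $\hat q_{k'}$ by $q_{\pi(k')}$ moves $\hat{\mathbf g}$ by at most $\eta$, so

$$\sigma\max_k|a_k-\alpha_k|\le\Bigl\|\sum_k(a_k-\alpha_k)q_k\Bigr\|\le5\eta.$$

Hence $|a_k-\alpha_k|\le\min\{\epsilon,\alpha_{\min}/2\}$. In particular every $a_k$ is positive, so $\pi$ is onto. □

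The source argument uses Wendel's theorem to place $\mathbf g$ inside $\operatorname{Conv}\mathcal Q$, together with a convergence rate for Frank-Wolfe. The proof above needs only that $\mathbf g$ is near this hull and that $\mathcal Q$ is finite.

# Chapter 4. Conclusion

For fixed $K$ and $m$, the step from identifiability to polynomial learnability follows from one perturbed maximization and one characteristic polynomial. The bound is uniform on closed families and pointwise on the others.

The exponent in (2.4) is explicit but exponential in the number of variables. As in the source, the leading constant is only shown to exist. We make no claim of polynomial dependence on $K$ or $m$, and we do not determine which $K$-component models are identifiable.
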